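\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\Scale}{\mathsf{Scale}}
\newcommand{\Draw}{\mathsf{Draw}}

\title{Short Proofs for Online Optimization of\\ Smoothed Piecewise Constant Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main result of \citet{CK17}:
against a smoothed adversary whose payoff functions on $[0,1)$ have $k$
constant pieces and breakpoints of density at most $\sigma$, exponential
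weights has expected regret $O(\sqrt{T\log(k\sigma T)})$, and its $t$th round
can be carried out exactly in time $O(k\log(kt))$. For the running time we
store ratios of weights. An update then changes a single path of a search tree,
and no information is ever passed down the tree. For the regret we bound the
expected height of the final density by leaving out one round, with no estimate
on the spacing of the breakpoints. We also give a short proof of their bandit
theorem. All the bounds are recovered for the original algorithms, with the
original constants or better.
\end{abstract}

\section{Introduction}

In this paper, we revisit the problem of maximizing a sequence of step
functions online. The problem arises in tuning a combinatorial algorithm, whose
output stays the same as a parameter varies and then changes abruptly
\citep{GR16}. In each of $T$ rounds, a learner picks $x_t\in[0,1)$ and earns
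$f_t(x_t)$, where $f_t$ has $k$ constant pieces. The learner's total is
compared with that of the best fixed point.

An adversary who places the breakpoints exactly can force linear regret.
Following \citet{ST04}, \citet{CK17} therefore let the adversary choose only a
distribution for each breakpoint, with density at most $\sigma$. They showed
that continuous exponential weights then has regret $\tilde O(\sqrt T)$.
Moreover, although its weight function has about $kt$ pieces after $t$ rounds,
the cost of a round is only logarithmic in $t$. Most of their proof goes into
this last claim, which rests on a tree with lazily propagated messages. Our aim
is a proof of the whole result in which every step takes a few lines.

\subsection{Our Results}

In the full information setting, we prove the regret bounds and the running
time of \citet{CK17} (Theorem~3.1, Corollary~3.2 and Theorem~3.6 of the arXiv
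version). Their bound on the expected regret is
$2\sqrt{(e-2)T\ln(k^2T^3\sigma)}+1$, and our argument allows $k^2T^3\sigma$ to
be replaced by $k\sigma T$. In round $t$, sampling takes time $O(\log(kt))$ and
updating takes time $O(k\log(kt))$, in the worst case and regardless of
$\sigma$.

The larger simplification is in the data structure. We label an interval
$[a,b)$ with the two numbers $w(b)/w(a)$ and $\int_a^b w/w(a)$, where $w$ is the
weight function. Multiplying $w$ by a constant from a point $z$ onwards leaves
this label unchanged unless $a<z\le b$. So the updates that lazy propagation
would postpone do not have to be made at all. The other simplification is in the
use of smoothness. The regret is governed by the height of the final density.
This height is attained next to some breakpoint, and the density with that
breakpoint's round left out has expected value at most $\sigma$ there.

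In the bandit setting, we prove their Theorem~4.1, which gives regret
$O((k\sigma+\log T)T^{2/3})$, by applying the basic inequality for exponential
weights twice. No result from the literature is used without proof.

\subsection{Related Work}

The model, both algorithms and the theorems being reproved are due to
\citet{CK17}. Like \citet{GR16}, they take a union bound over pairs to show that
the breakpoints are well separated outside an event of small probability.
\citet{BDV18} and \citet{BDP20} replace separation by \emph{dispersion}, which
they verify using VC theory. Their results cover piecewise Lipschitz functions
and partial feedback. Our Lemma~\ref{lem:height} takes the place of these
arguments in the present model. It combines two familiar ideas: the stability of
exponential weights under removal of one function \citep{MT07}, and exposing one
random variable after all the others, as is common in smoothed analysis
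\citep{BV06}. We have not seen them used in this way for this problem.

The tree with lazy messages is reused by \citet{BDP20}, and deferred updates
also underlie the multidimensional structures of \citet{HWY24} and
\citet{MBB26}. The simplest earlier structure we know for these weights, and the
closest to ours, is the LMSR tree that \citet{DWPR21} designed for prediction
markets. We follow them in reducing to one-sided updates. Each of their nodes
holds an offset that applies to its entire subtree. Consequently, the mass of a
node involves a product over its ancestors, an update writes to nodes off the
search path, and rebalancing needs a lemma of its own. Our labels depend only on
$w$ and the interval, and not on the shape or history of the tree, so these
three steps disappear. The tools themselves are old. We use Hopcroft's 2--3 trees
\citep[see][]{AHU74}, and our rule for combining labels is composition of affine
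maps, whose maintenance in a tree is folklore.

Observation~\ref{obs:ew} is the textbook analysis of exponential weights
\citep{CL06}, and the first half of our bandit proof is the analysis of Exp3
\citep{ACFS02}. The second half uses a regret bound as a maximal inequality, an
idea developed by \citet{RS17}.

\subsection{Discussion}

Our proofs never use independence among the breakpoints of a single round. They
therefore allow arbitrarily narrow pieces, for which separation fails and
earlier work appeals to dispersion. Independence between rounds, which is part
of the original model, is needed for Lemma~\ref{lem:height}, and we make no
claim about adaptive adversaries.

\section{Setting}

Fix $k,T\ge1$ and $\sigma\ge1$. Before play begins, a \emph{smoothed oblivious
adversary} produces functions $f_1,\dots,f_T:[0,1)\to[0,1]$ as follows.
\begin{enumerate}
\item For each $t$, it fixes values $v_{t,1},\dots,v_{t,k}\in[0,1]$ and $k-1$
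distributions on $(0,1)$, each with density at most $\sigma$.
\item The \emph{breakpoints} $a_{t,1},\dots,a_{t,k-1}$ are drawn from these
distributions, all draws being independent. We do not sort them. Almost surely,
all $(k-1)T$ breakpoints are distinct.
\item The breakpoints of round $t$ cut $[0,1)$ into $k$ intervals, each closed on
the left and open on the right. On the $j$th from the left, $f_t$ equals
$v_{t,j}$.
\end{enumerate}
In round $t$ the learner plays $x_t$. It then sees $f_t$ in the full information
setting, and only $f_t(x_t)$ in the bandit setting. With $x^*$ denoting a
maximizer of $\sum_t f_t$,
\[
\Regret=\sum_{t=1}^T f_t(x^*)-\sum_{t=1}^T f_t(x_t).
\]
Integrals without limits are over $[0,1)$. As is implicit in \citet{CK17}, basic
operations on reals (arithmetic, comparison, rounding, $\exp$, and drawing a
uniform number) take unit time. Logarithms in running times are taken to be at
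least $1$.

All our regret bounds start from the following standard fact.

\begin{observation}\label{obs:ew}
Let $\eta>0$, let $g_1,\dots,g_T$ be step functions with $\eta g_t\le1$, and let
$q_t$ be the probability density proportional to
$\exp(\eta\sum_{\tau<t}g_\tau)$. Then for every $x$,
\[
\sum_{t=1}^T g_t(x)\le\sum_{t=1}^T\int q_t\,\bigl(g_t+(e-2)\eta g_t^2\bigr)
+\frac{\ln q_{T+1}(x)}{\eta}.
\]
If $\sum_t g_t$ is constant on an interval of length $\ell$ containing $x$, then
$q_{T+1}(x)\le1/\ell$.
\end{observation}
\begin{proof}
We have $q_{t+1}=q_te^{\eta g_t}/\int q_te^{\eta g_t}$. Since $\ln u\le u-1$, and
$e^y-1\le y+(e-2)y^2$ for all $y\le1$,
\[
\eta g_t(x)-\ln\frac{q_{t+1}(x)}{q_t(x)}=\ln\int q_te^{\eta g_t}
\le\eta\int q_t\,\bigl(g_t+(e-2)\eta g_t^2\bigr).
\]
Sum over $t$ and use $q_1=1$. The last claim holds because $\int q_{T+1}=1$.
\end{proof}

\section{Full Information Setting}

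We first bound the regret of exponential weights, and then show how to run it in
logarithmic time.

\subsection{Regret Against Smoothed Adversaries}

\begin{algorithm}[ht]
\textbf{input}: $\eta>0$\\
\textbf{for} $t=1,\dots,T$ \textbf{do}
\begin{enumerate}
\item Draw $x_t$ from the density $p_t$ proportional to
$\exp(\eta\sum_{\tau<t}f_\tau)$.
\item Observe $f_t$ and update $p_t$ to $p_{t+1}$.
\end{enumerate}
\caption{Exponential weights \citep{CK17}}\label{alg:full}
\end{algorithm}

\begin{theorem}\label{thm:path}
Fix $f_1,\dots,f_T$, and suppose that $\sum_tf_t$ is constant on an interval of
length $\epsilon^*$ containing $x^*$. In expectation over its own choices,
Algorithm~\ref{alg:full} has regret at most
\[
(e-2)\eta T+\frac{\ln p_{T+1}(x^*)}{\eta}
\;\le\;(e-2)\eta T-\frac{\ln\epsilon^*}{\eta}.
\]
\end{theorem}
\begin{proof}
Apply Observation~\ref{obs:ew} at $x^*$ with $g_t=f_t-1\in[-1,0]$. Then
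$q_t=p_t$, and the expected payoff in round $t$ is $\int p_tf_t$.
\end{proof}

Smoothness lets us bound the height of $p_{T+1}$ directly, without estimating
$\epsilon^*$.

\begin{lemma}\label{lem:height}
$\E[\max_x p_{T+1}(x)]\le e^\eta k\sigma T$.
\end{lemma}
\begin{proof}
Assume $k\ge2$, since otherwise $p_{T+1}=1$. Let $p^{(t)}$ be the density
proportional to $\exp(\eta\sum_{\tau\ne t}f_\tau)$, with round $t$ left out. As
$0\le f_t\le1$, we have $p_{T+1}\le e^\eta p^{(t)}$. The maximum of $p_{T+1}$ is
attained immediately to the left or right of some breakpoint $a_{t,i}$. No other
round has a breakpoint there, so $p^{(t)}$ is constant near $a_{t,i}$. Hence
\[
\max_x p_{T+1}(x)\le e^\eta\sum_{t,i}p^{(t)}(a_{t,i}).
\]
Each $a_{t,i}$ is independent of $p^{(t)}$ and has density at most $\sigma$. So,
given $p^{(t)}$, the term $p^{(t)}(a_{t,i})$ has expectation at most
$\sigma\int p^{(t)}=\sigma$.
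\end{proof}

\begin{corollary}\label{cor:regret}
In expectation over both the breakpoints and its own choices,
Algorithm~\ref{alg:full} satisfies
\[
\E[\Regret]\le(e-2)\eta T+\frac{\ln(k\sigma T)}{\eta}+1.
\]
In particular, for any positive $L\ge\ln(k\sigma T)$, the choice
$\eta=\sqrt{L/((e-2)T)}$ gives $\E[\Regret]\le2\sqrt{(e-2)LT}+1$.
\end{corollary}
\begin{proof}
By Jensen's inequality and Lemma~\ref{lem:height},
$\E[\ln p_{T+1}(x^*)]\le\eta+\ln(k\sigma T)$. Substitute this in
Theorem~\ref{thm:path}.
\end{proof}

Taking $L=\ln(k^2T^3\sigma)$ gives exactly the learning rate and the bound of
\citet{CK17}.

\subsection{A Data Structure Without Messages}\label{sec:tree}

We maintain a positive step function $w$ on $[0,1]$, initially equal to $1$,
under two operations. For $z\in(0,1)$ and $c>0$, $\Scale(z,c)$ multiplies $w$ by
$c$ on $[z,1]$. The operation $\Draw$ returns a point with density $w/\int w$.

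We use a 2--3 tree: all leaves have the same depth, and every internal node has
two or three children. From left to right, the leaves partition $[0,1)$ into
intervals on which $w$ is constant. An internal node stands for the union of its
children. The node $[a,b)$ stores its endpoints and the \emph{label}
\begin{equation}\label{eq:label}
(r,s)=\left(\frac{w(b)}{w(a)},\ \frac1{w(a)}\int_a^b w\right).
\end{equation}
Initially there is a single leaf $[0,1)$, with label $(1,1)$. Suppose that the
children of $[a,b)$ have labels $(r_1,s_1),\dots,(r_m,s_m)$, from left to right.
The ratios telescope, so
\begin{equation}\label{eq:combine}
r=r_1\cdots r_m,\qquad s=\sum_{j=1}^m r_1\cdots r_{j-1}\,s_j,
\end{equation}
and the $j$th summand is the integral of $w$ over the $j$th child, divided by
$w(a)$. The operations are as follows.
\begin{itemize}
\item $\Draw$: Walk down from the root, choosing the $j$th child with
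probability $r_1\cdots r_{j-1}s_j/s$. Return a uniform point of the leaf
reached.
\item $\Scale(z,c)$: Walk down to the leaf $[a,b)$ with $a<z\le b$, and let
$(r,s)$ be its label.
\begin{enumerate}
\item If $z=b$, change the label to $(cr,s)$. Otherwise, replace the leaf by two
siblings $[a,z)$ and $[z,b)$, with labels $(c,z-a)$ and $(r,b-z)$.
\item Walk back up. Replace any node that now has four children by two siblings
with two children each. If the root has become two nodes, add a new root above
them. Recompute each internal node visited or created from its children, using
\eqref{eq:combine}.
\end{enumerate}
\end{itemize}

\begin{lemma}\label{lem:tree}
Both operations are correct. After $n$ calls to $\Scale$, each takes time
$O(\log(n+2))$ in the worst case, as does evaluating $w(x)/\int w$ at a given
point $x$.
\end{lemma}
\begin{proof}
Consider $\Scale(z,c)$ and a node $[a,b)$. If $z\le a$ or $z>b$, then $w$ is
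multiplied by a single constant throughout $[a,b]$, so \eqref{eq:label} is
unchanged. The remaining nodes, those with $a<z\le b$, form the path that is
walked. The labels in Step~1 are read off from \eqref{eq:label}, and those in
Step~2 are then correct by \eqref{eq:combine}.

In $\Draw$, the step from a node $I$ to its child $J$ has probability
$\int_Jw/\int_Iw$. These probabilities multiply to $\int_Jw/\int w$ along the
path to a leaf $J$. Since $w$ is constant on $J$, the output has density
$w/\int w$. The same product, divided by $|J|$, evaluates this density at any
$x\in J$.

Finally, $\Scale$ keeps the tree a 2--3 tree and adds at most one leaf. The
height is therefore at most $\log_2(n+1)$, and each level costs $O(1)$.
\end{proof}

\begin{theorem}\label{thm:time}
In round $t$ of Algorithm~\ref{alg:full}, the point $x_t$ can be drawn in time
$O(\log(kt))$ and the update can be made in time $O(k\log(kt))$.
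\end{theorem}
\begin{proof}
We keep $w$ proportional to $p_t$ on $[0,1)$ and obtain $x_t$ from $\Draw$. To
update, call $\Scale\bigl(z,e^{\eta(v_{t,j+1}-v_{t,j})}\bigr)$ for
$j=1,\dots,k-1$, where $z$ is the $j$th smallest breakpoint of round $t$.
Together these calls multiply $w$ by $e^{\eta(f_t-v_{t,1})}$, which makes it
proportional to $p_{t+1}$. Fewer than $kt$ calls are made in the first $t$
rounds, so Lemma~\ref{lem:tree} gives the bounds.
\end{proof}

\section{Bandit Setting}

Divide $[0,1)$ into \emph{cells} $[(i-1)\mu,i\mu)$ of length $\mu$.
Algorithm~\ref{alg:bandit} runs Exp3 on the cells. Its estimate of $f_t(x^*)$ is
unbiased unless the cell of $x^*$ contains a breakpoint of round $t$. That cell
depends on the breakpoints, so we count such rounds for all cells at once. A
second use of Observation~\ref{obs:ew} does this.

\begin{algorithm}[ht]
\textbf{input}: $\eta,\mu,\gamma>0$ with $1/\mu\in\mathbb N$, $\gamma\le1/2$ and
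$\eta\le\gamma\mu$\\
\textbf{for} $t=1,\dots,T$ \textbf{do}
\begin{enumerate}
\item Let $q_t$ be the density proportional to
$\exp(\eta\sum_{\tau<t}\hat f_\tau)$.
\item Draw $x_t$ from $p_t=(1-\gamma)q_t+\gamma$ and observe $f_t(x_t)$.
\item Let $I_t$ be the cell of $x_t$, and write $p_t(I_t)=\int_{I_t}p_t$.
\item Let $\hat f_t$ equal $f_t(x_t)/p_t(I_t)$ on $I_t$, and $0$ elsewhere.
\end{enumerate}
\caption{Exponential weights with bandit feedback \citep{CK17}}\label{alg:bandit}
\end{algorithm}

\begin{theorem}\label{thm:bandit}
In expectation over both the breakpoints and its own choices,
Algorithm~\ref{alg:bandit} satisfies
\[
\E[\Regret]\le\gamma T+\frac{2\eta T}{\mu}+\frac{\ln(1/\mu)}{\eta}+k\sigma\mu T.
\]
For $T\ge2$, $\mu=\gamma=1/\lceil T^{1/3}\rceil$ and $\eta=\mu^2$, this is
$O((k\sigma+\log T)T^{2/3})$.
\end{theorem}
\begin{proof}
We may assume $\ln(1/\mu)\le\eta T$, since otherwise the bound exceeds $T$. Let
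$\chi_t(x)$ be $1$ if the cell of $x$ contains a breakpoint of round $t$, and
$0$ otherwise.

First fix $f_1,\dots,f_T$, and with them $x^*$. The functions $\hat f_t$ are
constant on cells, and $0\le\eta\hat f_t\le\eta/(\gamma\mu)\le1$. Apply
Observation~\ref{obs:ew} to them and multiply by $1-\gamma$. Since
$(1-\gamma)q_t\le p_t$, $\int p_t\hat f_t=f_t(x_t)$ and
$\int p_t\hat f_t^{\,2}\le1/p_t(I_t)$, we get
\[
(1-\gamma)\sum_t\hat f_t(x^*)\le\sum_tf_t(x_t)+\sum_t\frac{\eta}{p_t(I_t)}
+\frac{\ln(1/\mu)}{\eta}.
\]
Given the earlier rounds, the mean of $1/p_t(I_t)$ is the number of cells,
$1/\mu$. The mean of $\hat f_t(x^*)$ is nonnegative, and equals $f_t(x^*)$ if
$\chi_t(x^*)=0$. So $(1-\gamma)\hat f_t(x^*)$ has mean at least
$f_t(x^*)-\gamma-\chi_t(x^*)$, and
\begin{equation}\label{eq:exp3}
\E[\Regret\mid f_1,\dots,f_T]\le\gamma T+\frac{\eta T}{\mu}
+\frac{\ln(1/\mu)}{\eta}+\E\Bigl[\sum_t\chi_t(x^*)\Bigm| f_1,\dots,f_T\Bigr].
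\end{equation}

Now apply Observation~\ref{obs:ew} to the functions $\chi_t$, which are also
constant on cells, with $\mu$ in place of $\eta$. Writing $\tilde q_t$ for the
resulting densities, we have for every outcome of the breakpoints
\[
\sum_t\chi_t(x^*)\le\sum_t\int\tilde q_t\chi_t+\mu T+\frac{\ln(1/\mu)}{\mu}.
\]
The density $\tilde q_t$ depends only on earlier rounds, so it is independent of
$\chi_t$. Also, $\E[\chi_t(x)]\le(k-1)\sigma\mu$ for each fixed $x$. As
$\sigma\ge1$ and $\ln(1/\mu)\le\eta T$, the right side has expectation at most
$k\sigma\mu T+\eta T/\mu$. Taking expectations in \eqref{eq:exp3} completes the
proof.
\end{proof}

The bound stated by \citet{CK17} is the same, with $2\gamma T$ in place of
$\gamma T$.

\medskip
\noindent\textbf{Running Time}. Keep $w$ proportional to $q_t$ in the tree of
Section~\ref{sec:tree}. To sample from $p_t$, return a uniform point with
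probability $\gamma$ and call $\Draw$ otherwise. The quantity
$p_t(I_t)=\mu\bigl((1-\gamma)q_t(x_t)+\gamma\bigr)$ needs one evaluation of the
density. If $I_t=[a,b)$ and $c=e^{\eta\hat f_t(x_t)}$, the update is
$\Scale(a,c)$ followed by $\Scale(b,1/c)$. A call at $0$ or $1$ would not change
the density and is skipped. By Lemma~\ref{lem:tree}, round $t$ takes time
$O(\log t)$.

\end{document}
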